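\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\q}{\underline{q}}

\title{A Short Stability Proof for Certainty-Equivalent Adaptive LQR\\
with Time-Varying Parameters in a Small Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system with unknown, changing parameters can be controlled by feeding a projected least mean square estimate to a linear quadratic regulator. Bartos, K\"ohler, D\"orfler, and Zeilinger proved that this loop has bounded trajectories, admits a joint Lyapunov function, and satisfies a finite-gain $\ell^2$ bound. Their theorem assumes bounded disturbances, affine dependence on the parameters, a sufficiently small compact convex set of stabilizable models, and a sufficiently small step size. We prove the whole theorem from one elementary estimate on the optimal cost. Used twice, this estimate controls both the model error and the change of controller between time steps. No derivative of the Riccati solution, Lipschitz bound on the gain, or invariant set for the joint state is needed. Our condition on the parameter set is explicit and holds whenever the condition in the original proof does.
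\end{abstract}

\noindent\textbf{Keywords:} adaptive control, linear quadratic regulator, time-varying parameters, relaxed dynamic programming

\section{Introduction}

Certainty equivalence is a direct way to build an adaptive controller: estimate the model, and apply the feedback that would be optimal if the estimate were exact. Its analysis has to deal with two errors. The feedback is designed for the wrong model, and the associated Lyapunov function changes whenever the estimate does.

\citet[Theorem~5]{bartos} bound both errors for the combination of a projected least mean square (LMS) estimator and the linear quadratic regulator (LQR). They allow the true parameter to move arbitrarily within a sufficiently small known set. In this work, we give a shorter proof of their theorem, in which one lemma handles both errors.

\subsection{Related Work}

\hspace{\parindent}\textbf{LMS with certainty-equivalent control:}
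The proof of \citet{bartos} has three stages. Bounds on the Jacobians of the Riccati solution first give Lipschitz continuity of the LQR gain. A term-by-term comparison of two infinite closed-loop trajectories then bounds the change of the Lyapunov function. Finally, a case distinction shows that sublevel sets of a joint function of state and estimation error are invariant, and their level is matched to an assumed state bound. \citet{kohler} likewise combines an LMS inequality with a perturbed Lyapunov decrease to analyze adaptive model predictive control for nonlinear systems. The LMS inequality that we use is taken from this line of work; see also \citet{lorenzen}.

\textbf{Optimal control with an inexact model:}
Summing a relaxed Bellman inequality to bound the cost of a policy is the basic step of relaxed dynamic programming \citep{lincoln,gruene}. \citet{liu} and \citet{moldenhauer} derive stability and suboptimality bounds of this type under model mismatch. Our Lemma~\ref{lem:key} is a linear-quadratic instance of that idea. Explicit Riccati perturbation bounds were obtained by other methods in \citet{mania} and \citet{simchowitz}, the latter in terms of the norm of the Riccati solution.

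\textbf{Slow variation:}
Uniformly stable dynamics remain stable if they change slowly enough \citep{desoer}. This classical principle also underlies the analysis of slow adaptation \citep{anderson86} and the sequential strong stability of \citet{cohen}. We apply it to the estimate, whose speed is set by the step size.

\subsection{Contributions}

We prove all three conclusions of \citet[Theorem~5]{bartos} under the assumptions of that theorem. The only control-theoretic result we quote is the textbook solution of the LQR problem. The techniques listed above are known; our contribution is to combine them so that the three stages of the original proof are no longer needed.

Two observations achieve this. First, the inequality showing that an LQR gain tolerates a model error also compares the optimal costs of the two models, so their gains never have to be compared. Second, for a small parameter set and step size, the LQR cost contracts up to a disturbance term without help from the estimator's Lyapunov function. Boundedness then follows from a scalar recursion.

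\subsection{Outline and Notation}

\hspace{\parindent}\textbf{Outline:}
Section~\ref{sec:setup} gives the assumptions. Section~\ref{sec:method} recalls the controller, states the results, and compares our smallness condition with the original one. Section~\ref{sec:example} evaluates the constants in an example, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

\textbf{Notation:}
We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_P^2=x^\top Px$. The symbol $\preceq$ is the semidefinite order, and $(a,b)$ stacks two vectors.

\section{Problem Setup}\label{sec:setup}

The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k,\theta_k)+w_k,\qquad f(x,u,\theta):=A(\theta)x+B(\theta)u,\qquad k\in\mathbb N.
\end{equation}
The controller sees the state $x_k\in\mathbb R^n$ and chooses $u_k\in\mathbb R^m$. It knows the maps $A$ and $B$, but neither the parameter $\theta_k\in\mathbb R^p$ nor the disturbance $w_k$. We set $\Delta\theta_k:=\theta_{k+1}-\theta_k$ and adopt the two assumptions of \citet{bartos}.

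\begin{assumption}[Disturbances]\label{ass:w}
For some $\bar W\ge0$, we have $\|w_k\|\le\bar W$ for all $k$.
\end{assumption}

\begin{assumption}[Parameters]\label{ass:theta}
The maps $A$ and $B$ are affine. All $\theta_k$ lie in a known compact convex set $\Theta$, and $(A(\theta),B(\theta))$ is stabilizable for each $\theta\in\Theta$.
\end{assumption}

The diameter of $\Theta$ is denoted by $d$. The stage cost is $\ell(x,u):=\|x\|_Q^2+\|u\|_R^2$, where $Q,R\succ0$. The loop is called finite-gain $\ell^2$-stable if $\sum_{k=0}^T\|x_k\|^2$ is bounded by an affine function of $\sum_{k=0}^T\|w_k\|^2$, uniformly over $T$ and over the admissible disturbances.

\section{The Method and Its Analysis}\label{sec:method}

\subsection{Model Learner}

Since $f$ is affine in $\theta$, there is a matrix $D(x,u)\in\mathbb R^{n\times p}$, linear in $(x,u)$, such that
\[
f(x,u,\theta')-f(x,u,\theta)=D(x,u)(\theta'-\theta).
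\]
Write $D_k:=D(x_k,u_k)$, and let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$. Starting from $\hat\theta_0\in\Theta$, the LMS estimator with step size $\mu>0$ is
\begin{equation}\label{eq:lms}
\hat\theta_{k+1}=\Pi_\Theta\big[\hat\theta_k+\mu D_k^\top\big(x_{k+1}-f(x_k,u_k,\hat\theta_k)\big)\big].
\end{equation}
In terms of the estimation error $\varphi_k:=\hat\theta_k-\theta_k$, the residual $x_{k+1}-f(x_k,u_k,\hat\theta_k)$ equals $w_k-D_k\varphi_k$.

\subsection{Policy Update}

We use the following standard facts \citep{anderson07}. As $(A(\theta),B(\theta))$ is stabilizable and $Q,R\succ0$, the discrete-time algebraic Riccati equation has a unique solution $P(\theta)\succ0$, and
\begin{equation}\label{eq:opt}
V(x,\theta):=\|x\|_{P(\theta)}^2
=\min_{v_0,v_1,\dots}\Big\{\sum_{j=0}^\infty\ell(z_j,v_j)\ :\ z_0=x,\ z_{j+1}=f(z_j,v_j,\theta)\Big\}.
\end{equation}
The minimum is attained by a linear feedback, the LQR gain $K(\theta)$, which satisfies
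\begin{equation}\label{eq:bellman}
V(x,\theta)=\ell(x,u)+V(f(x,u,\theta),\theta)\qquad\text{for }u=K(\theta)x.
\end{equation}
The certainty-equivalent policy is
\begin{equation}\label{eq:policy}
u_k=K(\hat\theta_k)x_k.
\end{equation}

\subsection{Closed-loop Analysis}

Fix $\q,\bar p,L>0$ such that
\begin{equation}\label{eq:const}
Q\succeq\q I,\qquad P(\theta)\preceq\bar pI,\qquad \|D(x,K(\theta)x)\|\le L\|x\|
\end{equation}
for all $\theta\in\Theta$ and $x\in\mathbb R^n$, and set $\kappa:=\bar p/\q$. Such constants exist under Assumption~\ref{ass:theta}, as we check at the end of Appendix~\ref{app:key}. By \eqref{eq:bellman} and \eqref{eq:const},
\begin{equation}\label{eq:chain}
\q\|x\|^2\le\ell(x,u)\le V(x,\theta)\le\bar p\|x\|^2\le\kappa\,\ell(x,u)\qquad\text{for }u=K(\theta)x,
\end{equation}
so $\kappa\ge1$. The parameter set is small enough for our purposes if
\begin{equation}\label{eq:small}
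2\kappa Ld<1.
\end{equation}
The constants in \eqref{eq:const} remain valid when $\Theta$ shrinks, so \eqref{eq:small} holds for every subset of sufficiently small diameter. It does not involve $x_0$, $\bar W$, or the speed of $\theta_k$. Under \eqref{eq:small}, define
\[
\alpha:=\frac{1-2\kappa Ld}{3\kappa}\in\Big(0,\frac13\Big],\qquad \gamma:=\frac{\bar p}{\alpha(1-\alpha)}.
\]

We begin with the known LMS inequality; see \citet[Proposition~2]{bartos}, who credit it to Degner et al. It is needed only for part~b) of the theorem, and we include its proof in Appendix~\ref{app:prelim}.

\begin{proposition}[LMS bound]\label{prop:lms}
Under Assumption~\ref{ass:theta}, at any time $k$ with $\mu\|D_k\|^2\le1$, the estimator \eqref{eq:lms} satisfies
\begin{equation}\label{eq:lmsbound}
\|\varphi_{k+1}\|^2-\|\varphi_k\|^2\le\mu\|w_k\|^2+2d\|\Delta\theta_k\|.
\end{equation}
\end{proposition}

The main tool describes what happens when the gain designed for $\theta$ is applied to the model $\theta'$.

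\begin{lemma}[LQR on a nearby model]\label{lem:key}
Under Assumption~\ref{ass:theta}, let $\theta,\theta'\in\Theta$ satisfy $\varepsilon:=2\kappa L\|\theta'-\theta\|<1$. For every $x\in\mathbb R^n$, with $u=K(\theta)x$,
\begin{align}
V(f(x,u,\theta'),\theta)&\le V(x,\theta)-(1-\varepsilon)\ell(x,u),\label{eq:robust}\\
(1-\varepsilon)V(x,\theta')&\le V(x,\theta).\label{eq:compare}
\end{align}
\end{lemma}

The first inequality comes from Young's inequality, and the second from summing the first (Appendix~\ref{app:key}). Now write $V_k:=V(x_k,\hat\theta_k)$. Applying \eqref{eq:robust} to the pair $(\hat\theta_k,\theta_k)$ and \eqref{eq:compare} to the pair $(\hat\theta_k,\hat\theta_{k+1})$ gives a contraction (Appendix~\ref{app:lqr}).

\begin{proposition}[Contraction of the LQR cost]\label{prop:lqr}
Under Assumption~\ref{ass:theta} and \eqref{eq:small}, consider \eqref{eq:sys} and \eqref{eq:policy} with any estimates in $\Theta$. At any time $k$ with $\|\hat\theta_{k+1}-\hat\theta_k\|\le\alpha/(2\kappa L)$,
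\begin{equation}\label{eq:contract}
V_{k+1}\le(1-\alpha)V_k+\gamma\|w_k\|^2.
\end{equation}
\end{proposition}

A small step size enforces this bound on the motion of the estimate at all times. To state the resulting theorem, recall the joint Lyapunov function of \citet{bartos},
\[
\tilde V_k=\tilde V(x_k,\varphi_k,k):=V(x_k,\varphi_k+\theta_k)+\frac\beta\mu\|\varphi_k\|^2=V_k+\frac\beta\mu\|\varphi_k\|^2.
\]
They use a particular weight $\beta>0$ produced by their analysis. We allow any $\beta>0$.

\begin{theorem}[Closed-loop stability]\label{thm}
Suppose that Assumptions~\ref{ass:w} and~\ref{ass:theta} and condition \eqref{eq:small} hold. Choose $X>0$ and $\mu$ with
\begin{equation}\label{eq:choice}
\q X^2\ge\max\Big\{\bar p\|x_0\|^2,\ \frac{\gamma\bar W^2}{\alpha}\Big\},\qquad 0<\mu\le\frac{\alpha}{2\kappa L^2X^2}.
\end{equation}
Then the closed loop \eqref{eq:sys}, \eqref{eq:lms}, \eqref{eq:policy} has the following properties.
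\begin{enumerate}[a)]
\item For all $k\in\mathbb N$, $\|x_k\|\le X$ and $\|u_k\|\le U:=X\sqrt{\q/\lambda_{\min}(R)}$.
\item For every $\beta>0$ and all $k\in\mathbb N$,
\begin{gather}
\min\{\q,\beta/\mu\}\,\|(x_k,\varphi_k)\|^2\le\tilde V_k\le\max\{\bar p,\beta/\mu\}\,\|(x_k,\varphi_k)\|^2,\label{eq:sandwich}\\
\tilde V_{k+1}-\tilde V_k\le-\alpha\q\|x_k\|^2+(\gamma+\beta)\|w_k\|^2+\frac{2d\beta}{\mu}\|\Delta\theta_k\|.\label{eq:joint}
\end{gather}
\item For all $T\in\mathbb N$,
\begin{equation}\label{eq:l2}
\sum_{k=0}^T\|x_k\|^2\le\frac\kappa\alpha\|x_0\|^2+\frac{\gamma}{\alpha\q}\sum_{k=0}^T\|w_k\|^2.
\end{equation}
In particular, the loop is finite-gain $\ell^2$-stable for disturbances bounded by $\bar W$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Part~c) of the original theorem has the additional terms $c_2\|\varphi_0\|^2+c_4\sum_{k=0}^T\|\Delta\theta_k\|$ on the right-hand side. It therefore follows from \eqref{eq:l2} for any $c_2,c_4>0$.

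\subsection{Discussion}\label{sec:discussion}

\hspace{\parindent}\textbf{Size of the parameter set:}
The original theorem does not state a threshold for $d$, but its proof contains one. We check that \eqref{eq:small} covers every set that this threshold admits. The check is not part of the proof of Theorem~\ref{thm}. Mark the constants of \citet{bartos} by a subscript $\mathrm s$. The final estimate in their Appendix~A.3 requires, for some $\varepsilon_1>0$,
\[
0<\alpha_{\mathrm s}\le(1+\varepsilon_1)\q-\varepsilon_1\bar p,\qquad \beta_{\mathrm s}\ge(1+1/\varepsilon_1)\bar p.
\]
The first relation gives $\alpha_{\mathrm s}\le\q$ and $1+1/\varepsilon_1>\kappa$, and hence $\beta_{\mathrm s}\ge\kappa\bar p$. Their Appendix~A.4 requires the level $b$ of the invariant sets to satisfy
\[
\q X_{\mathrm s}^2\ge b\ge\Big(\frac{2\bar p}{\alpha_{\mathrm s}}+3\Big)\frac{\beta_{\mathrm s}d^2}{\mu_{\mathrm s}}.
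\]
By their step size condition and linearity of $D$, the constant $L=1/(\sqrt{\mu_{\mathrm s}}X_{\mathrm s})$ is valid in \eqref{eq:const}. Substituting, their proof needs
\begin{equation}\label{eq:theirs}
(2\kappa+3)(\kappa Ld)^2\le1.
\end{equation}
Since $2\kappa+3>4$, this implies \eqref{eq:small}.

\textbf{Step size:}
As in the original proof, the step size depends on bounds for $x_0$ and the disturbances. The original theorem asserts that a suitable step size exists, and \eqref{eq:choice} gives an interval of them. We do not claim that this interval contains the particular value $\mu_{\mathrm s}$.

\textbf{Role of adaptation:}
Proposition~\ref{prop:lqr} also applies to a constant estimate. Thus, under \eqref{eq:small}, and so throughout the range of the original proof, the fixed gain $K(\hat\theta_0)$ already stabilizes the plant. The theorem shows that slow adaptation preserves this stability. Neither proof covers sets on which adaptation is needed for stabilization.

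\section{Numerical Example}\label{sec:example}

The constants can be computed by hand for $x_{k+1}=\theta_kx_k+u_k+w_k$ with $\Theta=[1,1.2]$ and $Q=R=1$. Here $D(x,u)=x$ and $P(\theta)=(\theta^2+\sqrt{\theta^4+4})/2$, whose maximum over $\Theta$ lies between $1.95$ and $2$. Taking $\q=L=1$ and $\bar p=2$ gives $2\kappa Ld=0.8$, $\alpha=1/30$, and $\gamma=1800/29$. For $|x_0|\le1$ and $\bar W=0.03$, Theorem~\ref{thm} applies with $X=\sqrt2$ and any $0<\mu\le1/240$. In contrast, any valid constants have $\kappa\ge1.95$ and $L\ge1$, so the left-hand side of \eqref{eq:theirs} exceeds $1.04$. This example is therefore outside the range of the original proof.

\section{Conclusion and Outlook}\label{sec:conclusion}

For bounded disturbances and a small parameter set and step size, stability of the LMS-based adaptive LQR follows from one perturbed Bellman inequality and a scalar induction. A natural next step is to treat parameter sets on which the initial gain is not stabilizing. An argument for that case would have to use what the estimator learns, which ours does not.

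\appendix
\section{Technical Proofs}\label{app}

\subsection{Preliminaries and Proof of Proposition~\ref{prop:lms}}\label{app:prelim}

We use that $\Pi_\Theta$ is nonexpansive and fixes the points of $\Theta$, as well as Young's inequality
\begin{equation}\label{eq:young}
\|y+e\|_P^2\le(1+t)\|y\|_P^2+(1+1/t)\|e\|_P^2,\qquad P\succ0,\ t>0.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lms}]
Let $r:=w_k-D_k\varphi_k$. Nonexpansiveness and $\mu\|D_k\|^2\le1$ give
\begin{align*}
\|\hat\theta_{k+1}-\theta_k\|^2\le\|\varphi_k+\mu D_k^\top r\|^2
&\le\|\varphi_k\|^2+2\mu r^\top D_k\varphi_k+\mu\|r\|^2\\
&=\|\varphi_k\|^2+\mu\|w_k\|^2-\mu\|D_k\varphi_k\|^2.
\end{align*}
The numbers $\|\varphi_{k+1}\|$ and $\|\hat\theta_{k+1}-\theta_k\|$ lie in $[0,d]$ and differ by at most $\|\Delta\theta_k\|$. Their squares therefore differ by at most $2d\|\Delta\theta_k\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

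\begin{proof}
The case $\theta'=\theta$ follows from \eqref{eq:bellman}, so let $t:=L\|\theta'-\theta\|>0$. Abbreviate $P=P(\theta)$ and $\ell=\ell(x,u)$. Split $f(x,u,\theta')=y+e$, where $y=f(x,u,\theta)$ and $e=D(x,u)(\theta'-\theta)$. By \eqref{eq:bellman}, \eqref{eq:const}, and \eqref{eq:chain},
\[
\|y\|_P^2=V(x,\theta)-\ell\le(\kappa-1)\ell,\qquad \|e\|_P^2\le\bar pt^2\|x\|^2\le\kappa t^2\ell.
\]
Hence \eqref{eq:young} yields
\[
\|y+e\|_P^2\le V(x,\theta)-\ell+t(\kappa-1)\ell+\kappa(t^2+t)\ell\le V(x,\theta)-(1-2\kappa t)\ell,
\]
where the last step uses $\kappa t\le1$. This is \eqref{eq:robust}.

Now sum \eqref{eq:robust} along the trajectory $z_0=x$, $v_j=K(\theta)z_j$, $z_{j+1}=f(z_j,v_j,\theta')$. Since $V\ge0$, we obtain $(1-\varepsilon)\sum_{j\ge0}\ell(z_j,v_j)\le V(x,\theta)$. By \eqref{eq:opt}, the series is at least $V(x,\theta')$, which proves \eqref{eq:compare}.
\end{proof}

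\noindent\textbf{Existence of the constants in \eqref{eq:const}:}
The proof above uses \eqref{eq:const} only at the single point $\theta$, where suitable constants trivially exist. So each $\theta$ has a neighborhood in $\Theta$ on which $P(\theta')\preceq2P(\theta)$, and compactness gives a uniform $\bar p$. Then $\|K(\theta)x\|_R^2\le V(x,\theta)\le\bar p\|x\|^2$ bounds the gains uniformly, and linearity of $D$ gives $L$.

\subsection{Proof of Proposition~\ref{prop:lqr}}\label{app:lqr}

\begin{proof}
Let $z:=f(x_k,u_k,\theta_k)$, so that $x_{k+1}=z+w_k$. Apply \eqref{eq:robust} to $(\theta,\theta')=(\hat\theta_k,\theta_k)$, for which $1-\varepsilon\ge1-2\kappa Ld=3\alpha\kappa$. Together with \eqref{eq:chain}, this gives
\[
V(z,\hat\theta_k)\le V_k-3\alpha\kappa\,\ell(x_k,u_k)\le(1-3\alpha)V_k\le(1-\alpha)^3V_k.
\]
Next apply \eqref{eq:compare} to $(\theta,\theta')=(\hat\theta_k,\hat\theta_{k+1})$, for which $\varepsilon\le\alpha$, and then \eqref{eq:young} with $t=\alpha/(1-\alpha)$:
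\[
(1-\alpha)V_{k+1}\le V(z+w_k,\hat\theta_k)\le\frac{V(z,\hat\theta_k)}{1-\alpha}+\frac{\bar p}{\alpha}\|w_k\|^2\le(1-\alpha)^2V_k+\frac{\bar p}{\alpha}\|w_k\|^2.
\]
Dividing by $1-\alpha$ proves \eqref{eq:contract}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{proof}
a) We show by induction that $V_k\le\q X^2$. This holds for $k=0$ by \eqref{eq:choice}. Note that $Ld\le1/2$ by \eqref{eq:small}, and that $\bar W\le X/3$ by \eqref{eq:choice}, because $\gamma/\alpha\ge9\q$. If $V_k\le\q X^2$, then $\|x_k\|\le X$ and $\|D_k\|\le LX$. Nonexpansiveness in \eqref{eq:lms} gives
\[
\|\hat\theta_{k+1}-\hat\theta_k\|\le\mu\|D_k\|\,\|w_k-D_k\varphi_k\|\le\mu LX(\bar W+LdX)\le\mu LX^2\le\frac{\alpha}{2\kappa L}.
\]
Thus Proposition~\ref{prop:lqr} applies, and $V_{k+1}\le(1-\alpha)\q X^2+\gamma\bar W^2\le\q X^2$. This completes the induction and shows that \eqref{eq:contract} holds for every $k$. Part~a) follows from $\ell(x_k,u_k)\le V_k\le\q X^2$.

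b) The bounds \eqref{eq:sandwich} follow from \eqref{eq:chain}. Since $\mu\|D_k\|^2\le\mu L^2X^2\le1$, inequality \eqref{eq:lmsbound} holds for every $k$. Add $\beta/\mu$ times \eqref{eq:lmsbound} to \eqref{eq:contract} and use $V_k\ge\q\|x_k\|^2$ to obtain \eqref{eq:joint}.

c) Summing \eqref{eq:contract} gives $\alpha\sum_{k=0}^TV_k\le V_0+\gamma\sum_{k=0}^T\|w_k\|^2$. By \eqref{eq:chain}, this implies \eqref{eq:l2}.
\end{proof}

\end{document}
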